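# Complexity-induced Turing instability in random Lotka–Volterra ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Baron and Galla combined the ideas of May and Turing to show that dispersal can destabilise a complex predator–prey community. Their theory postulates a random Jacobian, and for uncorrelated interactions it predicts that complexity does not move the Turing threshold. We ask whether this remains true when the interactions themselves determine the equilibrium. For Lotka–Volterra communities with independent Gaussian interactions, in the limit of many species and below May's bound for the survivors, we prove an exact dispersion relation. It shows that complexity can create Turing instabilities where both the two-species model and the random-Jacobian model are stable for all dispersal rates. For Levin–Segel dynamics with mean prey cooperation $0<m_{uu}\le1$, measured relative to self-regulation, a stationary instability requires a predator-to-prey ratio of diffusion coefficients above $2/m_{uu}$. This bound is sharp. With predator mortality and suitable, strongly asymmetric mean interactions, arbitrarily weak complexity gives a Turing instability for any prescribed dispersal rates in which the *prey* are faster.

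## Introduction

May [1] studied the stability of an ecosystem by replacing its Jacobian with a random matrix. Turing [2] showed that diffusion can destabilise a stable equilibrium. With two species this requires a self-activating component and a faster inhibitor. The ratio of diffusion coefficients needed is usually large, and there has been much interest in whether it is smaller in systems with more components [3, 4].

Baron and Galla [3] addressed this with a random Jacobian made of prey and predator blocks. They found a Turing instability carried by an outlier eigenvalue, and showed that complexity can lower its threshold when reciprocal interactions are correlated. For uncorrelated interactions their outliers are those of a two-species system, whatever the complexity. They also simulated a many-species version of the non-linear Levin–Segel model [5], for which they did not derive a stability criterion.

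In a non-linear model the Jacobian cannot be postulated. The same interactions decide which species survive, how abundant they are and how they respond to a disturbance. This raises the question that we answer here. *Can complexity itself cause a Turing instability in a community whose average interactions could never produce one?*

We consider $N_u$ prey and $N_v$ predator species, with $N=N_u+N_v$ and $N_\alpha/N\to\gamma_\alpha\in(0,1)$. For species $i$ in group $\alpha$ and $j$ in group $\beta$,

$$
\partial_t n_i=D_\alpha\partial_x^2n_i+n_i\Big[r_\alpha-n_i+\sum_jA_{ij}n_j\Big],\qquad A_{ij}=\frac{m_{\alpha\beta}}{N_\beta}+W_{ij}. \tag{1}
$$

Here $D_\alpha>0$, and the $W_{ij}$ are independent centred Gaussians of variance $c/N$. The parameter $c>0$ is May's complexity. The Levin–Segel model of Ref. [3] has $r_u>0=r_v$.

Several parts of the problem have been studied before. The statistics of Lotka–Volterra equilibria are known from statistical physics [6–8], and were derived rigorously for centred interactions with $c<1/2$ in Ref. [9]. The Jacobian has been analysed with abundances drawn independently of the interactions [10]. Bunin [7] and Baron, Jewell, Ryder and Galla [11] showed that interactions among survivors are correlated, and Ref. [11] computed the resulting outlier of the reduced interaction matrix for one group without space. Mastrogiuseppe and Ostojic [12] found a related coupling between mean and variance in neural networks. Finite-wavelength instabilities of disordered Lotka–Volterra systems have been obtained from non-local interactions [13, 14] and from taxis [15].

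In Eq. (1) interactions are local and movement is passive. We keep the full dependence between abundances and interactions, and we find that this dependence is enough to cause instability. Throughout, "with high probability" means with probability tending to one as $N\to\infty$, all other parameters being fixed.

## Results

**The dispersion relation.** An equilibrium is *uninvadable* if $n^*=(r+An^*)_+$, where $y_+=\max(y,0)$ acts on each component. To describe its statistics, let $\xi$ be a standard Gaussian and write

$$
Y_\alpha=(\Delta_\alpha+\xi)_+,\qquad \phi_\alpha=\mathbb P(Y_\alpha>0),\qquad w_\alpha=\mathbb EY_\alpha .
$$

A *state* is a solution $(\Delta_u,\Delta_v,s)$, with $s>0$, of the usual mean-field equations

$$
\Delta_\alpha=\frac{r_\alpha}{s}+\sum_\beta m_{\alpha\beta}w_\beta,\qquad c\sum_\alpha\gamma_\alpha\mathbb EY_\alpha^2=1 . \tag{2}
$$

It describes abundances distributed as $sY_\alpha$. We call it *subcritical* if the survivors obey May's bound,

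$$
\kappa:=c(\gamma_u\phi_u+\gamma_v\phi_v)<1 . \tag{3}
$$

Unless stated otherwise, we choose the units of abundance and time so that $s=1$. This changes neither $A$ nor $D_v/D_u$.

For $\operatorname{Re}\tau\ge0$, put $f_\tau(y)=y/(y+\tau)$ when $y>0$, and $f_\tau(0)=0$. Define the weighted mean abundance

$$
\ell_\alpha(\tau)=\frac{\mathbb E[Y_\alpha f_\tau(Y_\alpha)]}{\mathbb E[f_\tau(Y_\alpha)]}.
$$

With $\ell_\alpha=\ell_\alpha(\tau_\alpha)$ and $p_\alpha=c\gamma_\alpha w_\alpha\ell_\alpha$, set

$$
P(\tau_u,\tau_v)=\det\begin{pmatrix}
\tau_u+\ell_u-m_{uu}w_u&-m_{uv}w_v&r_u+\tau_u\\
-m_{vu}w_u&\tau_v+\ell_v-m_{vv}w_v&r_v+\tau_v\\
-p_u&-p_v&0
\end{pmatrix}. \tag{4}
$$

Let $\mathbf M_q$ be the Jacobian of Eq. (1) at $n^*$ for disturbances of wavenumber $q$ (see Methods).

**Theorem 1.** *Fix a subcritical state with $P(0,0)\ne0$, and a sufficiently small $\varepsilon_0>0$. With high probability there is exactly one uninvadable equilibrium for which, in each group, the empirical law of $r_\alpha+(An^*)_i$ is within 2-Wasserstein distance $\varepsilon_0$ of the law of $\Delta_\alpha+\xi$. For this equilibrium, with $\tau_\alpha=\omega+q^2D_\alpha$,*

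$$
\det(\omega-\mathbf M_q)=E_N(\tau_u,\tau_v)\left[\frac{P(\tau_u,\tau_v)}{(\tau_u+\ell_u)(\tau_v+\ell_v)}+o(1)\right]. \tag{5}
$$

*The error tends to zero in probability, uniformly over $\operatorname{Re}\omega\ge0$ and real $q$. With high probability, $E_N$ is holomorphic in $\omega$, has no zeros in this range, and is positive for real $\omega\ge0$.*

The dispersion relation is therefore

$$
P(\omega+q^2D_u,\ \omega+q^2D_v)=0 .
$$

The first two rows of Eq. (4) describe the mean prey and predator abundances. The third describes an additional collective variable, the spread of growth rates across species. It would be absent if the abundances were independent of the interactions.

We call a subcritical state *Turing unstable* if $P(\omega,\omega)\neq0$ for $\operatorname{Re}\omega\ge0$, while $P(q^2D_u,q^2D_v)<0$ for some $q$. With high probability the equilibrium is then linearly stable without dispersal, and has a real positive eigenvalue on a band of non-zero wavenumbers.

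**Can complexity cause a Turing instability?** Consider Levin–Segel dynamics in which cooperation among prey does not exceed self-regulation:

$$
r_u>0=r_v,\qquad m_{uv}<0<m_{vu},\qquad m_{vv}\le0,\qquad m_{uu}\le1 . \tag{6}
$$

The two-species model ($c=0$) then has no self-activating component, and its positive equilibrium is stable for all dispersal rates. The uncorrelated random-Jacobian model of Ref. [3] is also stable at every wavenumber when $c<1$. The non-linear community behaves differently.

**Theorem 2.** *Consider subcritical states satisfying (6).*

*(a) If $m_{uu}D_v\le2D_u$, the state is not Turing unstable. With high probability, no $\mathbf M_q$ has a real non-negative eigenvalue.*

*(b) If $0<m_{uu}\le1$ and $m_{uu}D_v>2D_u$, the other parameters can be chosen so that the state is Turing unstable.*

*(c) For every $c\in(0,2)$ there are Turing unstable states with complexity $c$ and $m_{uu}<1$.*

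Arbitrarily weak cooperation is thus enough, and the exact boundary for a stationary instability is

$$
\frac{D_v}{D_u}=\frac{2}{m_{uu}} . \tag{7}
$$

The mechanism is a feedback through the third variable. A local excess of prey widens the spread of growth rates. Abundances are cut off at zero, so a wider spread raises the mean abundance further. Our examples approach Eq. (7) when predator species are few, $c$ approaches 2 and half of the species survive.

**Turing instability with faster prey.** We next remove cooperation altogether and include predator mortality. The average dynamics are then those of the textbook Lotka–Volterra predator–prey model with logistic self-regulation, which has no Turing instability.

**Theorem 3.** *Fix $\gamma_u\in(0,1)$, $m_{uu}=m_{vv}=0$ and any $D_u>D_v>0$. For every sufficiently small $c>0$ there are $r_u>0>r_v$ and $m_{uv}<0<m_{vu}$ which give a Turing unstable subcritical state.*

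This reverses the usual requirement that predators disperse faster, and the two rates may be arbitrarily close. In the construction, $m_{vu}$ is of order $1/c$ and $|m_{uv}|$ is of order $c$.

The interpretation is as follows. Prey species that fare better than average against the predators are more abundant, and so respond more quickly. At short wavelengths this bias can outweigh the mean loss to predation.

**How does weak complexity affect an existing instability?** Suppose that the two-species model already has a Turing instability.

**Theorem 4.** *Fix $r$, $m$ and $\gamma$ as in (6), in the original units, but with $m_{uu}>1$. Suppose that the two-species model has a positive, linearly stable equilibrium, with Turing threshold $D_v/D_u=\theta_0$. For small $c$ this equilibrium continues to a subcritical state. There is $\beta>0$ such that, for all sufficiently small $c$, this state is not Turing unstable when $D_v/D_u\le\theta_0+\beta c$.*

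Weak uncorrelated complexity therefore raises an existing Levin–Segel threshold.

## Discussion

For uncorrelated interactions, the random-Jacobian model separates the effects of May and Turing. Complexity controls the bulk of the spectrum, and the mean interactions control the Turing instability. Theorem 1 shows that this separation fails when the equilibrium is determined by the interactions. The spread of growth rates becomes a third collective variable. It can delay an existing instability, or create one that the mean interactions do not support.

Our analysis has limits. It assumes full connectance and independent Gaussian interactions, so it does not cover the correlated ensemble simulated in Ref. [3]. It concerns linear stability near a given subcritical state. We do not prove global convergence of the non-spatial dynamics, nor describe the patterns that follow the instability. Finally, Theorem 1 covers oscillatory modes, but Theorems 2(a) and 4 exclude only stationary ones. Equation (4) reduces the search for oscillatory instabilities to a deterministic problem.

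## Methods

**Stability matrix.** Linearising Eq. (1) about $n^*$ gives

$$
\mathbf M_q=\operatorname{diag}(r+An^*-n^*)+\operatorname{diag}(n^*)(A-1)-q^2\mathbf D ,
$$

where $\mathbf D$ is diagonal with entries $D_\alpha$. Extinct species are included, so stability covers invasion as well.

**Reading stability from the dispersion relation.** The fraction in Eq. (5) is continuous and tends to one as $|\omega|+|q|\to\infty$ (Section S4). It is therefore bounded away from zero on any closed set of $(\omega,q)$, with $\operatorname{Re}\omega\ge0$, on which it does not vanish. With high probability there are no eigenvalues on such a set.

Conversely, zeros with $\operatorname{Re}\omega>0$ are limits of eigenvalues, by Rouché's theorem. If $P(q^2D_u,q^2D_v)<0$, then $\det(-\mathbf M_q)<0$ with high probability, which forces a real positive eigenvalue.

**Treating the dependence between abundances and interactions.** We draw the equilibrium first, and then draw the interactions conditionally on it. A Kac–Rice formula transfers conclusions back to the original ensemble. This is a form of the planting method [16], and Kac–Rice formulae were used to count Lotka–Volterra equilibria in Ref. [17]. We control the transfer with the expansion of a determinant into orthogonal minors, as in Ref. [18]. The conditioned matrix is a rank-three perturbation of one with independent entries, which we treat along the lines of Ref. [19] using a concentration theorem from Ref. [20]. The proofs are given in the Supplementary Information.

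---

# Supplementary Information

## Overview

Part I (Sections S1–S4) proves Theorem 1. Part II (Sections S5–S8) analyses the function $P$ and proves Theorems 2–4.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The indicator vector of group $\alpha$ is $\mathbf 1_\alpha$, and $\mathbf 1=\mathbf 1_u+\mathbf 1_v$. The pair of group averages of a vector $X$ is $\bar X$. Constants $C$ do not depend on $N$.

## Part I. Derivation of the dispersion relation

### S1. Drawing the equilibrium first

**Lemma S1.** *Let $\psi:\mathbb R^N\to[0,\infty)^N$ be locally Lipschitz, with $|\psi|^2=N/c$ and $(c/N)\|\psi'\|_F^2\le\kappa'<1$ almost everywhere. Let $Z$ be a standard Gaussian vector and $\tilde W$ an independent copy of $W$. Put*

$$
W_Z=\tilde W+\frac cN\big(Z-\tilde W\psi(Z)\big)\psi(Z)^T,\qquad \mathcal D=\det\big(1-\tilde W\psi'(Z)\big).
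$$

*The equation $z=W\psi(z)$ always has a solution. For every Borel set $\mathcal B$,*

$$
\mathbb E\,\#\{z:\ z=W\psi(z),\ (z,W)\in\mathcal B\}=\mathbb E\big[|\mathcal D|\,\mathbb 1_{\mathcal B}(Z,W_Z)\big]. \tag{S1}
$$

*Moreover, $\mathbb E\mathcal D=1$ and $\mathbb E\mathcal D^2\le1/(1-\kappa')$.*

*Proof.* The map $z\mapsto W\psi(z)$ is continuous and bounded, so Brouwer's theorem gives a solution.

Write $W=W_0+g\mathbf 1^T$ with $g=W\mathbf 1/N$. The Gaussian vector $g$ is independent of $W_0$. Let $\varphi$ be its density. Since $\mathbf 1^T\psi>0$, the equation reads

$$
g=H(z):=\frac{z-W_0\psi(z)}{\mathbf 1^T\psi(z)} .
$$

Almost everywhere, $H'=(1-W\psi')/\mathbf 1^T\psi$ with $W=W_0+H(z)\mathbf 1^T$. By the area formula for locally Lipschitz maps, the expected count given $W_0$ is

$$
\int\frac{\varphi(H(z))}{(\mathbf 1^T\psi(z))^N}\,\big|\det(1-W\psi'(z))\big|\,\mathbb 1_{\mathcal B}(z,W)\,dz .
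$$

For fixed $z$, the first factor is the conditional density of $W\psi(z)$ given $W_0$, evaluated at $z$. Unconditionally, $W\psi(z)$ is a standard Gaussian vector. By Bayes' rule, averaging over $W_0$ gives the standard Gaussian density at $z$ times an expectation conditioned on $W\psi(z)=z$. The conditional law of $W$ is that of $W_z$. Since $|\psi|$ is constant, $\psi^T\psi'=0$, and so $W_z\psi'=\tilde W\psi'$. This proves Eq. (S1).

For a fixed real matrix $B$, the Cauchy–Binet formula gives

$$
\det(1-\tilde WB)=\sum_{|I|=|J|}(-1)^{|I|}\det\tilde W_{IJ}\,\det B_{JI}.
$$

The minors $\det\tilde W_{IJ}$ are orthogonal in $L^2$, and those of size $k$ have second moment $k!(c/N)^k$. The mean of the determinant is therefore one, and its second moment is

$$
\sum_k k!\,(c/N)^k\,e_k(B^TB)\le\sum_k\big(c\|B\|_F^2/N\big)^k .
$$

Here $e_k$ is the $k$th elementary symmetric function of the eigenvalues, and we used $k!\,e_k\le e_1^k$. ∎

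By the Cauchy–Schwarz inequality we obtain the following *transfer principle*. A property that holds with high probability for $(Z,W_Z)$ also holds, with high probability, for $(z,W)$ at every solution of $z=W\psi(z)$.

### S2. The equilibrium as a fixed point

Fix a state as in Theorem 1, and choose $\kappa'\in(\kappa,1)$. Let $\rho(z)$ be the larger, over the two groups, of the 2-Wasserstein distances between the empirical law of the $z_i$ and the standard Gaussian law. The function $\rho$ is $CN^{-1/2}$-Lipschitz, and $\rho(Z)\to0$ in probability.

For $\mathbf k=(\Delta_u',\Delta_v',h)$, put $X_i=(\Delta_\alpha'+z_i)_+$ and

$$
\Theta(\mathbf k;z)=\Big(\Delta'-hr-m\bar X,\ \ \tfrac12\big(\tfrac cN|X|^2-1\big)\Big)\in\mathbb R^3 .
$$

This is the empirical version of Eq. (2). At $\mathbf k_*=(\Delta_u,\Delta_v,1)$ we have $|\Theta|\le C\rho(z)+o(1)$ whenever $\rho(z)\le1$.

The derivative of $\Theta$ in $\mathbf k$ involves only the empirical survival fractions and means. When $|\mathbf k-\mathbf k_*|$ and $\rho(z)$ are small and $N$ is large, it is close to

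$$
\mathcal J=\begin{pmatrix}1-m\operatorname{diag}(\phi)&-r\\ (c\gamma_\alpha w_\alpha)_\alpha&0\end{pmatrix}.
$$

Since $\ell_\alpha(0)=w_\alpha/\phi_\alpha$, we have $\det\mathcal J=P(0,0)/(\ell_u(0)\ell_v(0))\ne0$.

Choose a small closed ball about $\mathbf k_*$, and then a small $\varepsilon>0$. For large $N$ and $\rho(z)<3\varepsilon$, the map $\mathbf k\mapsto\mathbf k-\mathcal J^{-1}\Theta(\mathbf k;z)$ sends the ball into itself and contracts by a factor $1/2$. Thus $\Theta$ has a unique zero $\mathbf k(z)$ in the ball, and

$$
|\mathbf k(z)-\mathbf k_*|\le C\rho(z)+o(1).
$$

On this set $\Theta$ is $CN^{-1/2}$-Lipschitz in $z$, and hence so is $\mathbf k(z)$.

The corresponding vector $X(z)$ has $|X|^2=N/c$. Almost everywhere,

$$
X'=\Pi(1+S),\qquad S=\sum_\alpha\mathbf 1_\alpha(\nabla\Delta_\alpha')^T, \tag{S2}
$$

where $\Pi$ projects onto the coordinates with $X_i>0$. The matrix $S$ has rank at most two and bounded norm. Taking the ball and $\varepsilon$ small enough, we also have $(c/N)\operatorname{tr}\Pi\le(\kappa+\kappa')/2$.

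We extend this map to all $z$ by a cutoff. Let $\chi(z)=\min\{1,(2-\rho(z)/\varepsilon)_+\}$ and

$$
\Psi=\chi X+(1-\chi)c^{-1/2}\mathbf 1,\qquad \psi=\sqrt{N/c}\;\Psi/|\Psi| .
$$

Both vectors in $\Psi$ are non-negative, so $|\Psi|\ge\max(\chi,1-\chi)\sqrt{N/c}$. Where $\rho<3\varepsilon$, it follows that

$$
\|\psi'\|_F\le\|X'\|_F+C\le\sqrt{\operatorname{tr}\Pi}+C .
$$

Where $\rho>2\varepsilon$, the map $\psi$ is constant. Lemma S1 therefore applies for large $N$.

Suppose that $z=W\psi(z)$ and $\rho(z)\le\varepsilon$. Then $\psi=X$ and $\Delta'+z=hr+AX$. Hence $n^*=X/h$ is an uninvadable equilibrium, with $r+An^*=(\Delta'+z)/h$.

Conversely, let $n^*$ be an equilibrium of the kind described in Theorem 1. Put

$$
h=\sqrt{N/c}\,/|n^*|,\qquad z=hWn^*,\qquad \Delta'=h(r+m\bar n^*).
$$

Then $\Theta=0$. If $\varepsilon_0$ is small, $(\Delta',h)$ lies in the ball and $\rho(z)\le\varepsilon$. So $z=W\psi(z)$, and $n^*$ is recovered from $z$ as above.

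### S3. Control of the bulk

We use the following result of Bandeira, Boedihardjo and van Handel [20, Theorem 2.1]. Let $H=H_0+\sum_kg_kH_k$, with self-adjoint $d\times d$ matrices $H_k$ and independent standard Gaussians $g_k$. Let $H_{\rm free}=H_0\otimes1+\sum_kH_k\otimes s_k$, with $s_k$ a free semicircular family. Put $\sigma^2=\|\sum_{k\geq1}H_k^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $H$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within

$$
C\big(\sqrt{v\sigma}\,(\log d)^{3/4}+vt\big)
$$

of the spectrum of $H_{\rm free}$, where $C$ is universal.

**Lemma S2.** *There is $C=C(c,\kappa')$ such that the following holds. For each $\eta>0$ there is $\beta>0$ such that, for large $N$, for any deterministic complex diagonal $F$ with $\|F\|\le1$ and $(c/N)\operatorname{tr}F^*F\le\kappa'$, and for any deterministic unit vectors $x,y$, with probability at least $1-e^{-\beta N}$,*

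$$
\sup_{|\zeta|\le1}\|(1-\zeta FW)^{-1}\|\le C,\qquad \big|x^*(1-FW)^{-1}y-x^*y\big|\le\eta .
$$

*Proof.* Realise the semicircular variables as $l_{ij}+l_{ij}^*$, with creation operators satisfying $l_{ij}^*l_{i'j'}=\delta_{ii'}\delta_{jj'}$. In terms of matrix units $e_{ij}$, the free version of $W$ is $L+L'$, where

$$
L=\sqrt{c/N}\sum e_{ij}\otimes l_{ij},\qquad L'=\sqrt{c/N}\sum e_{ij}\otimes l_{ij}^* .
$$

For an $N\times N$ matrix $B$,

$$
L^*BL=L'BL'^*=(c/N)\operatorname{tr}B,\qquad L'BL=(c/N)B^T .
$$

Hence $\|FL\|$ and $\|L'F\|$ are at most $\sqrt{\kappa'}$, and

$$
1-\zeta F(L+L')=(1-\zeta FL')(1-\zeta FL)-\zeta^2(c/N)F^2 .
$$

For $|\zeta|\le\zeta_0:=\kappa'^{-1/4}$, both factors have uniformly bounded inverses. For the first factor, use $(1-\zeta FL')^{-1}=1+\zeta F(1-\zeta L'F)^{-1}L'$. The left-hand side thus has a uniformly bounded inverse for large $N$.

Apply the quoted theorem to $\begin{pmatrix}0&1-\zeta FW\\(1-\zeta FW)^*&0\end{pmatrix}$. Here $\sigma=O(1)$ and $v=O(N^{-1/2})$. Taking $t$ to be a small multiple of $\sqrt N$ bounds $\|(1-\zeta FW)^{-1}\|$ outside an exponentially unlikely event. Also $\|W\|\le3\sqrt c$ outside such an event. A finite net in $\zeta$ makes the bound uniform on $|\zeta|\le\zeta_0$.

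Cauchy's estimate now gives $\|(FW)^k\|\le C\zeta_0^{-k}$. It remains to show that $x^*(FW)^ky$ is small for each fixed $k\ge1$. Gaussian integration by parts gives

$$
\mathbb E(FW)^k=\frac cN\sum_{j=0}^{k-2}\mathbb E\Big[F\big((FW)^jF\big)^T(FW)^{k-2-j}\Big],
$$

which has norm $O(1/N)$. On the convex set $\|W\|\le3\sqrt c$, the quantity $x^*(FW)^ky$ is an $O(N^{-1/2})$-Lipschitz function of the standardised entries of $W$. Compose it with the nearest-point projection onto this set. This changes its mean by an exponentially small amount, and Gaussian concentration completes the proof. ∎

### S4. Proof of Theorem 1

*Existence and uniqueness.* By Lemma S1 a fixed point $z$ exists. By the transfer principle, $\rho(z)\to0$ in probability at every fixed point. Section S2 then gives the required equilibrium.

For uniqueness, let $R_0=(1-\Pi\tilde W^T)^{-1}$. When $\rho(Z)<\varepsilon$, Eq. (S2) gives

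$$
\mathcal D=\det(1-\Pi\tilde W^T)\,\det\big(1-S^T(R_0-1)\big).
$$

Condition on $Z$ and apply Lemma S2. With high probability the first factor is positive, because $1-\zeta\Pi\tilde W^T$ is invertible for $0\le\zeta\le1$. The second factor tends to one, because $S$ has bounded rank and norm. Since $\mathcal D$ is bounded in $L^2$ and has mean one, $\mathbb E|\mathcal D|\to1$.

The number of fixed points is at least one, and by Eq. (S1) its mean tends to one. It therefore equals one with high probability. The converse in Section S2 gives uniqueness of the equilibrium.

*Removing the diagonal.* Almost surely, every species absent from a non-zero equilibrium has non-zero growth rate. Indeed, for each possible support $I$, the abundances $(1-A_{II})^{-1}r_I$ are independent of the rows of $A$ outside $I$. At $n^*$ we thus have $(r+An^*)_i<0$ for all extinct species.

Let $F$ be diagonal with entries $f_{\tau_\alpha}(n_i^*)=f_{h\tau_\alpha}(X_i)$. Taking a factor out of each row gives

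$$
\det(\omega-\mathbf M_q)=\det(1-FA)\prod_i\big(\tau_\alpha+|(r+An^*)_i|\big). \tag{S3}
$$

Define $E_N$ to be the product in Eq. (S3) multiplied by $\det(1-FW^\perp)$, where $W^\perp=W(1-cXX^T/N)$. All these quantities are functions of $(z,W)$. By the transfer principle, it is enough to prove the remaining claims for $(Z,W_Z)$. We condition on $Z$ with $\rho(Z)\to0$. Then $h\to1$, and $X$ and $F$ are independent of $\tilde W$.

*Uniformity in $\tau$.* For $\operatorname{Re}\tau_\alpha\ge0$ we have $|F_{ii}|\le\Pi_{ii}$, so Lemma S2 applies to each $F$.

The function $f_\tau(y)$ is 1-Lipschitz in $\log\tau$. It is within $\eta$ of 1 when $|\tau|\le\eta y$, and within $\eta$ of 0 when $|\tau|\ge y/\eta$. For each group, there are therefore at most $N$ intervals of $\log|\tau|$, each of length $2\log(1/\eta)$, on which a fine grid is needed. One point suffices in each gap between them. The whole family of matrices $F$ thus has a $2\eta$-net in operator norm with $O_\eta(N^2)$ elements.

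A union bound and the resolvent identity show that, with high probability, $R=(1-F\tilde W)^{-1}$ is bounded uniformly in $\tau$. They also show that $x^*(R-1)y\to0$ uniformly in $\tau$, for $x$ and $y$ among $N^{-1/2}\{\mathbf 1_\alpha,\,X,\,F\mathbf 1_\alpha,\,FZ\}$.

The determinant $\det(1-F\tilde W)$ has no zeros and tends to one as $\tau_u,\tau_v\to\infty$. It is therefore positive for real $\tau_\alpha\ge0$. Since $RF\tilde W=R-1$,

$$
\frac{\det(1-FW^\perp)}{\det(1-F\tilde W)}=1+\frac cNX^T(R-1)X=1+o(1).
$$

This proves the claims about $E_N$.

*Reduction to three variables.* We have $A=\tilde W+UV^T$, where

$$
U=(\mathbf 1_u,\ \mathbf 1_v,\ Z-\tilde WX),\qquad V^Ty=\big(m\bar y,\ \tfrac cNX^Ty\big).
$$

Sylvester's identity gives

$$
\det(1-FA)=\det(1-F\tilde W)\,\det(1_3-V^TRFU).
$$

Using $RF\tilde WX=(R-1)X$, we obtain $V^TRFU=V^TF(\mathbf 1_u,\mathbf 1_v,Z)+o(1)$.

The entries on the right are empirical averages, and they converge uniformly in $\tau$. To see this, note that $|f_\tau|\le1$, that $f_\tau$ is $\eta^{-1}$-Lipschitz on $[\eta,\infty)$, and that only a fraction $O(\eta)+o(1)$ of the $\Delta'_\alpha+Z_i$ lie in $[-\eta,\eta]$. The other factors grow at most quadratically and are controlled by $\rho(Z)\to0$. Also $|f_{h\tau}-f_\tau|\le|\log h|$.

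Write $f_\alpha=f_{\tau_\alpha}(Y_\alpha)$ and $a_\alpha=\mathbb Ef_\alpha$. The limit of $1_3-V^TRFU$ is

$$
\begin{pmatrix}1-m\operatorname{diag}(a)&-m\,(\mathbb E[\xi f_\alpha])_\alpha\\[2pt] -(c\gamma_\alpha a_\alpha\ell_\alpha)_\alpha&1-c\sum_\alpha\gamma_\alpha\mathbb E[Y_\alpha\xi f_\alpha]\end{pmatrix}. \tag{S4}
$$

This matrix is continuous on $\operatorname{Re}\tau_\alpha\ge0$, and tends to the identity as $|\tau_u|,|\tau_v|\to\infty$.

The identity $(Y_\alpha+\tau_\alpha)f_\alpha=Y_\alpha$ implies

$$
\xi f_\alpha=Y_\alpha-(\tau_\alpha+\Delta_\alpha)f_\alpha,\qquad a_\alpha(\tau_\alpha+\ell_\alpha)=w_\alpha .
$$

For each $\alpha$, add $\tau_\alpha+\Delta_\alpha$ times column $\alpha$ of (S4) to the last column. By Eq. (2), the last column becomes $(r_u+\tau_u,\ r_v+\tau_v,\ 0)^T$. Multiplying column $\alpha$ by $\tau_\alpha+\ell_\alpha$ then gives the matrix in Eq. (4). This proves Eq. (5). ∎

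## Part II. Stability criteria

### S5. Properties of the dispersion function

We omit the group index in the following lemma. Let $w_0=1/\sqrt{2\pi}$, the value of $w$ at $\Delta=0$.

**Lemma S3.** *Let $\operatorname{Re}\tau\ge0$.*

*(i) $\operatorname{Re}\ell(\tau)\ge\ell(0)=w/\phi$, and $\operatorname{Re}[\ell(\tau)/\tau]\ge0$ for $\tau\ne0$. Also, $\ell$ has a finite limit $\ell(\infty)$.*

*(ii) $\ell(0)>\Delta$ and $\ell(0)+(-\Delta)_+\ge2w_0$.*

*(iii) As $\Delta\to\infty$, uniformly in $\tau$,*

$$
\ell(\tau)-\Delta=\frac1\Delta\Big[\frac{\tau}{\Delta+\tau}+O(1/\Delta)\Big].
$$

*Proof.* (i) Let $T$ be multiplication by $Y$ on $L^2$ of the probability measure $Y\,d\mathbb P/w$. Then $1/(\tau+\ell)=\langle1,(T+\tau)^{-1}1\rangle$. Taking the Schur complement with respect to the constant function gives

$$
\ell(\tau)=\frac{\mathbb EY^2}{w}-\int\frac{d\varrho(y)}{y+\tau},
$$

where $\varrho$ is a finite positive measure on $[0,\infty)$. Letting $\tau\downarrow0$ shows that $\int d\varrho/y<\infty$. Hence

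$$
\ell(\tau)=\ell(0)+\int\frac{\tau}{y+\tau}\,\frac{d\varrho(y)}{y},
$$

and the claims follow.

(ii) Given $Y>0$, the density of $Y$ is proportional to $e^{\Delta y-y^2/2}$. Its mean $\ell(0)$ therefore increases with $\Delta$. On the other hand, $\ell(0)-\Delta=\mathbb E[\xi\mid\xi>-\Delta]$ is positive and decreases with $\Delta$. Both equal $2w_0$ at $\Delta=0$.

(iii) We have $\ell-\Delta=\mathbb E[\xi f_\tau(Y)]/\mathbb E[f_\tau(Y)]$. On the event $Y>0$,

$$
\frac{f_\tau(Y)}{f_\tau(\Delta)}=1+\frac\xi\Delta\,\frac{\tau}{Y+\tau},\qquad \Big|\frac\tau{Y+\tau}-\frac\tau{\Delta+\tau}\Big|\le\frac{|\xi|}\Delta .
$$

The event $Y=0$ has exponentially small probability. Taking expectations gives the claim. ∎

We also need a second form of $P$. Subtract the first two columns of Eq. (4) from the third. By Eq. (2), the third column becomes $(\Delta_u-\ell_u,\ \Delta_v-\ell_v,\ p_u+p_v)^T$. Its last entry is non-zero by Lemma S3(i). Taking the Schur complement of this entry gives

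$$
\frac{P}{p_u+p_v}=\det\big[\operatorname{diag}(\tau+\Delta)-m\operatorname{diag}(w)\big]+g_u(r_v+\tau_v)+g_v(r_u+\tau_u), \tag{S5}
$$

where

$$
g_u=\frac{(\ell_u-\Delta_u)\,p_v}{p_u+p_v},\qquad g_v=\frac{(\ell_v-\Delta_v)\,p_u}{p_u+p_v}.
$$

Finally, Gaussian integration by parts gives $\mathbb EY^2=\phi+\Delta w$. Together with Eq. (2), this yields

$$
1-\kappa=c\sum_\alpha\gamma_\alpha w_\alpha\Delta_\alpha . \tag{S6}
$$

In particular, a state with $\Delta_u,\Delta_v>0$ is subcritical.

### S6. The sharp bound: proof of Theorem 2

Write $b=m_{uu}$, $\nu=-m_{vv}w_v\ge0$ and $\theta=D_v/D_u$. Since $r_v=0$, Eq. (2) gives $\Delta_v+\nu=m_{vu}w_u>0$. Expanding Eq. (4) and using $r_u+m_{uv}w_v=\Delta_u-bw_u$, we find

$$
P=(p_u+p_v)\tau_u\tau_v+(r_u+\tau_u)B_1+\tau_vB_2, \tag{S7}
$$

where

$$
\begin{aligned}
B_1&=p_u(\ell_v+\nu)+p_v(\Delta_v+\nu),\\
B_2&=B_0-bw_u(p_u+p_v),\qquad B_0=p_u\Delta_u+p_v\ell_u .
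\end{aligned}
$$

*Part (a).* Let $\tau_u,\tau_v\ge0$ be real. Then $B_1>0$. By Eq. (S6) and Lemma S3,

$$
B_0=\ell_u\big[1-\kappa+c\gamma_vw_v(\ell_v-\Delta_v)\big]>\ell_u\,p_v\,\frac{\ell_v-\Delta_v}{\ell_v}>0 . \tag{S8}
$$

If $b\le0$, then $B_2>0$ and hence $P>0$. For $0<b\le1$ we use the inequality

$$
B_1+2B_0\ge2w_u(p_u+p_v), \tag{S9}
$$

which we prove in two cases.

Suppose that $\Delta_u\ge0$. Since $\nu\ge(-\Delta_v)_+$, Lemma S3 gives $\ell_v+\nu\ge2w_0$. Also $w_u-\Delta_u=\mathbb E(-\Delta_u-\xi)_+\le w_0$. The coefficient of $p_u$ on the left of (S9) is therefore $\ell_v+\nu+2\Delta_u\ge2w_u$. The coefficient of $p_v$ is at least $2\ell_u\ge2w_u$.

Suppose that $\Delta_u<0$. Then $\Delta_v>0$ by Eq. (S6). We have $\ell_u\ge2w_u$ because $\phi_u<1/2$, and $\ell_v\ge2w_0\ge2w_u$. Thus $p_u(\ell_v+\nu)\ge2w_up_u$. By (S8),

$$
p_v\Delta_v+B_0\ge2w_up_v\Big(\frac{\Delta_v}{\ell_v}+\frac{\ell_v-\Delta_v}{\ell_v}\Big)=2w_up_v .
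$$

Adding these two inequalities proves (S9).

Since $b\le1$ and $B_0>0$, inequality (S9) implies $B_1+(2/b)B_2\ge0$. Consequently, $\tau_uB_1+\tau_vB_2\ge0$ whenever $0\le\tau_v\le(2/b)\tau_u$. On this cone, $P\ge r_uB_1>0$.

If $\theta\le2/b$, the cone contains $(\omega+q^2D_u,\ \omega+q^2D_v)$ for all real $\omega\ge0$ and all $q$. In particular $P(0,0)\neq0$, so Theorem 1 applies and gives part (a).

*A family of stable states.* Fix $0<b\le1$. Choose $\Delta>0$ with $\Delta<bw$, and any $\gamma_v\in(0,1)$, $\nu\ge0$ and $r_u>0$. Set $\Delta_u=\Delta_v=\Delta$ and

$$
c=\frac1{\mathbb EY^2},\qquad m_{uu}=b,\qquad m_{uv}=\frac{\Delta-bw-r_u}{w},\qquad m_{vu}=\frac{\Delta+\nu}{w},\qquad m_{vv}=-\frac\nu w .
$$

This is a subcritical state satisfying (6), with $P(0,0)=r_uB_1>0$. For $\omega\ne0$ with $\operatorname{Re}\omega\ge0$, and with $\ell=\ell(\omega)$, Eq. (S7) gives

$$
\frac{P(\omega,\omega)}{cw\ell\,\omega}=\omega+(\ell-bw)+\Delta+\nu+r_u\,\frac{\gamma_u\ell+\gamma_v\Delta+\nu}{\omega}.
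$$

By Lemma S3(i), the real part is at least $w/\phi-bw+\Delta>0$. Every state in this family is therefore stable without dispersal.

*Part (b).* Along $\tau_v=\theta\tau_u$, Eq. (S7) reads

$$
P(\tau,\theta\tau)=r_uB_1+\tau\big[B_1+\theta B_2+\theta\tau(p_u+p_v)\big].
$$

Neither $B_1$ nor the bracket depends on $r_u$. At $\tau=0$, the bracket is negative precisely when

$$
\theta\Big(bw-\gamma_u\Delta-\gamma_v\frac w\phi\Big)>\gamma_u\frac w\phi+\gamma_v\Delta+\nu . \tag{S10}
$$

If this holds, choose $\tau>0$ small and then $r_u>0$ small. We obtain $P(\tau,\theta\tau)<0$, and the state is Turing unstable.

As $\Delta,\gamma_v,\nu\to0$, condition (S10) becomes $\theta bw_0>2w_0$. It can therefore be met whenever $b\theta>2$.

*Part (c).* As $\Delta$ runs over $(0,\infty)$, the complexity $c=1/\mathbb EY^2$ runs over $(0,2)$. We always have $\Delta<w$, so we may choose $b\in(\Delta/w,1)$. Condition (S10) then holds for small $\gamma_v$ and large $\theta$. ∎

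*Example.* Take $\Delta=1/2$, $\gamma_v=0.1$, $m_{uu}=0.95$ and $m_{vv}=0$. Then $c\approx0.96$, and condition (S10) holds for $D_v/D_u\ge8.6$. The uncorrelated random-Jacobian model with these interaction statistics is stable at every wavenumber.

*Large ratios.* The parameter $r_u$ need not be small. If $\gamma_v$ is small, then $B_2$ has a negative limit as $\tau_u\to0$ and $\tau_v\to\infty$. Equation (S7) then gives $P(\theta^{-1/2},\theta^{1/2})\to-\infty$ as $\theta\to\infty$. Such a state is Turing unstable at all sufficiently large ratios, for every $r_u>0$ and hence for arbitrarily strong predation $|m_{uv}|$.

### S7. Faster prey: proof of Theorem 3

Let $\theta=D_v/D_u<1$. Choose $y_*>0$ with $\theta(1+y_*)^2<1$. Then choose $\eta>0$ so small that

$$
y_*\Big[\theta(1+y_*)-\frac1{1+y_*}\Big]+\eta(2+y_*)<0 . \tag{S11}
$$

Put $\varpi=\gamma_v\eta^2/(\gamma_u+\gamma_v\eta^2)$. For a large parameter $\Lambda$, set

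$$
\Delta_u=\Lambda,\qquad\Delta_v=\eta\Lambda,\qquad m_{vu}w_u=\frac{\Lambda^3}{\varpi},\qquad m_{uv}w_v=-\frac{\eta\varpi}\Lambda .
$$

Define $r$ and $c$ by Eq. (2) with $s=1$. Then

$$
r_u=\Lambda+\frac{\eta\varpi}{\Lambda}>0,\qquad r_v=\eta\Lambda-\frac{\Lambda^3}{\varpi}<0 .
$$

The state is subcritical by Eq. (S6). The complexity decreases continuously to zero as $\Lambda\to\infty$, and is of order $\Lambda^{-2}$. Every sufficiently small $c$ is therefore attained.

Write $\tau_\alpha=\Lambda y_\alpha$. By Lemma S3(iii), uniformly over $\operatorname{Re}y_\alpha\ge0$,

$$
\frac{p_v}{p_u+p_v}\to\varpi,\qquad g_u=\frac\varpi\Lambda\Big[\frac{y_u}{1+y_u}+o(1)\Big],\qquad g_v=O(1/\Lambda).
$$

Equation (S5) becomes

$$
\frac{P}{\Lambda^2(p_u+p_v)}=Q(y_u,y_v)+o(1)\,(1+|y_u|+|y_v|),
$$

where

$$
Q(y_u,y_v)=(1+y_u)(\eta+y_v)+\eta-\frac{y_u}{1+y_u}.
$$

Without dispersal we have

$$
(1+y)\,Q(y,y)=y^3+(2+\eta)y^2+3\eta y+2\eta .
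$$

All coefficients are positive and $3\eta(2+\eta)>2\eta$. By the Routh–Hurwitz criterion, all roots have negative real part. Hence $|Q(y,y)|\ge(1+|y|)^2/C$ on $\operatorname{Re}y\ge0$, and $P(\omega,\omega)$ has no zero in the closed right half-plane for large $\Lambda$.

With dispersal, $Q(y_*,\theta y_*)$ equals the left-hand side of (S11). For large $\Lambda$ we therefore have $P(q^2D_u,q^2D_v)<0$ at $q^2=\Lambda y_*/D_u$. ∎

### S8. Weak complexity: proof of Theorem 4

We return to the original units. Let $(n_u,n_v)$ be the two-species equilibrium, and let $J=\operatorname{diag}(n_u,n_v)(m-1)$ be its Jacobian. Then $J_{uu}>0>J_{vv}$, $\operatorname{tr}J<0$ and $\det J>0$.

In terms of $K_\alpha=s\Delta_\alpha$, Eq. (2) reads

$$
K=r+m\,\mathbb E(K+s\xi)_+,\qquad s=\sqrt c\,\Big(\sum_\alpha\gamma_\alpha\mathbb E(K_\alpha+s\xi)_+^2\Big)^{1/2}.
$$

Since $1-m$ is invertible, the implicit function theorem applies at $(K,s,\sqrt c)=((n_u,n_v),0,0)$. It gives a state for small $c$, with $s^2\sim c(\gamma_un_u^2+\gamma_vn_v^2)$. This state is subcritical by Eq. (S6). The difference $\mathbb E(K_\alpha+s\xi)_+-K_\alpha$ is exponentially small in $1/c$. Hence so are $K_\alpha-n_\alpha$ and $sw_\alpha-n_\alpha$.

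Apply Eq. (S5) and Lemma S3(iii), with $r$ and $\tau$ divided by $s$. Uniformly over real $\tau_u,\tau_v\ge0$,

$$
\frac{s^2P(\tau/s)}{p_u+p_v}=P_0(\tau)+cP_1(\tau)+o(c)\,(1+|\tau|), \tag{S12}
$$

where

$$
P_0=\tau_u\tau_v-J_{vv}\tau_u-J_{uu}\tau_v+\det J,\qquad
P_1=\frac{\gamma_vn_v^2\,\tau_u\tau_v}{n_u(n_u+\tau_u)}+\frac{\gamma_un_u^2\,\tau_v(r_u+\tau_u)}{n_v(n_v+\tau_v)}\ge0 .
$$

The classical threshold $\theta_0>1$ is the solution of $\theta J_{uu}+J_{vv}=2\sqrt{\theta\det J}$. On the cone $0\le\tau_v\le\theta_0\tau_u$, the function $P_0$ is positive except at one point $\tau^*$. Both coordinates of $\tau^*$ are positive, so $P_1(\tau^*)>0$.

Now consider the slightly larger cone $0\le\tau_v\le(\theta_0+\beta c)\tau_u$. In a small fixed neighbourhood of $\tau^*$ we have $P_0\ge-C\beta c$ and $P_1\ge P_1(\tau^*)/2$. Outside this neighbourhood, $P_0\ge(1+|\tau|)/C$ for small $c$.

Choose $\beta>0$ with $C\beta<P_1(\tau^*)/4$. For small $c$, the right-hand side of Eq. (S12) is then positive on the whole of the larger cone. Thus $P$ is positive at $\omega=0$ for every wavenumber whenever $D_v/D_u\le\theta_0+\beta c$. ∎

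## References

1. R. M. May, *Nature* **238**, 413 (1972).
2. A. M. Turing, *Phil. Trans. R. Soc. B* **237**, 37 (1952).
3. J. W. Baron and T. Galla, Dispersal-induced instability in complex ecosystems, *Nat. Commun.* **11**, 6032 (2020); arXiv:2003.04206.
4. P. A. Haas and R. E. Goldstein, *Phys. Rev. Lett.* **126**, 238101 (2021).
5. S. A. Levin and L. A. Segel, *Nature* **259**, 659 (1976).
6. M. Opper and S. Diederich, *Phys. Rev. Lett.* **69**, 1616 (1992).
7. G. Bunin, *Phys. Rev. E* **95**, 042414 (2017); Interaction patterns and diversity in assembled ecological communities, arXiv:1607.04734.
8. T. Galla, *EPL* **123**, 48004 (2018).
9. M.-Y. Gueddari, W. Hachem and J. Najim, Elliptic approximate message passing and an application to theoretical ecology, arXiv:2402.08271.
10. T. Gibbs, J. Grilli, T. Rogers and S. Allesina, *Phys. Rev. E* **98**, 022410 (2018).
11. J. W. Baron, T. J. Jewell, C. Ryder and T. Galla, *Phys. Rev. Lett.* **130**, 137401 (2023).
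12. F. Mastrogiuseppe and S. Ostojic, *Neuron* **99**, 609 (2018).
13. F. Olmeda and S. Rulands, Long-range interactions and disorder facilitate pattern formation in spatial complex systems, arXiv:2303.12611.
14. A. Salvatore, F. Aguirre-López and R. Zakine, *Phys. Rev. E* **112**, 024306 (2025).
15. G. Garcia Lorenzana, D. S. Seara and V. Vitelli, Interspecies taxis promotes diversity, arXiv:2612.35282.
16. D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, *Proc. FOCS* (2008).
17. V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, *Phys. Rev. Lett.* **130**, 257401 (2023).
18. C. Bordenave, D. Chafaï and D. García-Zelada, *Probab. Theory Relat. Fields* **182**, 1163 (2022).
19. T. Tao, *Probab. Theory Relat. Fields* **155**, 231 (2013).
20. A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.* **234**, 419 (2023).
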